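# Dynamic Leader-Follower Consensus with Locally Bounded Adversaries: The Optimal Ultimate Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the followers in a directed network can ultimately track a secure leader of bounded speed, when a fixed $f$-local set of followers is Byzantine and messages travel $l$ hops per sampling period. The existing error bound grows factorially with the number of normal followers. Under a weaker graph condition, we give a protocol with local topology knowledge, memory and auxiliary messages whose ultimate error at a first-order follower $i$ is at most $T(\rho_i\bar v+\bar\sigma_i)$. Here $T$ is the sampling period, $\bar v$ and $\bar\sigma_i$ bound the leader's speed and the disturbance, and $\rho_i$ is the number of periods needed to reach $i$ through normal agents. No deterministic strategy guarantees less, even if it knows the adversaries. We also find the optimum for second-order followers with unconstrained inputs. For first-order agents that exchange only their states, we give a memoryless rule whose error is linear in the depth of the graph.

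## 1 Introduction

Multi-agent systems (MASs) must often operate while some agents spread false information. Resilient consensus addresses this need, commonly through mean subsequence reduced (MSR) algorithms, in which agents discard extreme values (Vaidya et al. (2012); LeBlanc et al. (2013); Su and Vaidya (2017)). In formation control and target tracking, the normal agents must moreover follow a moving leader. The size of the tracking error then matters as much as its boundedness.

Resilient tracking of a constant reference was studied by Usevitch and Panagou (2020) and Yuan and Ishii (2024). It is related to reliable broadcast by the certified propagation algorithm (CPA) (Koo (2004); Tseng et al. (2015)). For moving leaders, Usevitch and Panagou (2019) obtained exact tracking when the leaders announce their next value and there are more communication rounds per update than followers. Rezaee et al. (2021) obtained bounded errors without such announcements.

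The closest work is Yuan and Ishii (2025), whose problem we study. Their main theorem states that, on $(f+1)$-robust following graphs with $l$ hops, an MSR rule achieves the ultimate error bound
$$\epsilon\,(1!+2!+\cdots+N!).\tag{1}$$
Here $N$ is the number of normal followers, and their gain conditions force $\epsilon>T(\bar v+\bar\sigma_i)$.

We make three contributions, all for a secure leader and a fixed $f$-local Byzantine set.

First, we replace (1) by the optimum over deterministic strategies, $T(\rho_i\bar v+\bar\sigma_i)$, where $\rho_i\le\lceil N/l\rceil$ (Theorem 1). One protocol attains this value for every follower and every adversary set on every graph of finite depth. This class contains the robust following graphs and is in general larger. Thus, in the long run, Byzantine agents cost no more accuracy than known crashed agents. The protocol uses memory and auxiliary messages, and its settling time depends on the attack.

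Second, we improve (1) without additional information. A memoryless rule that exchanges only states has an error linear in the depth, which is below $(2N-1)\epsilon$, and an explicit settling time (Theorem 2). For one-hop static relative feedback with disturbances, its slope is arbitrarily close to the best possible among continuous rules that do not know the depth. In the same setting, odd rules that are continuous at the origin, including that of Yuan and Ishii (2025), have exponential worst-case error (Theorem 3).

Third, we find the optimum for second-order followers with unconstrained inputs (Theorem 4). If the topology is known, we characterize the achievable error bounds on every digraph (Proposition 1).

Section 2 gives the model and our algorithm, and Section 3 the graph notions. Sections 4 and 5 treat first-order and second-order MASs. Section 6 evaluates the bounds, and Section 7 concludes.

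## 2 Preliminaries and Problem Settings

### 2.1 Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n$ nodes, where $(j,i)\in\mathcal E$ means that $i$ listens to $j$. Paths have distinct nodes. Let $\mathcal P_i$ be the set of paths with $1$ to $l$ hops that end at $i$, and let $\mathcal N_i^{l-}$ consist of $i$ and the nodes on these paths. For $\mathcal Q\subseteq\mathcal P_i$, the *cover number* $\tau(\mathcal Q)$ is the least size of a subset of $\mathcal V\setminus\{i\}$ that meets every path in $\mathcal Q$ (Su and Vaidya (2017)). We write $\operatorname{sat}$ for the projection onto $[-1,1]$.

### 2.2 System Model and Resilient Algorithm

The network has a leader $d$ and a follower set $\mathcal W=\mathcal V\setminus\{d\}$. The *direct followers* $\mathcal W_d$ are those that listen to $d$. In the first-order model,
$$x_d[k+1]=x_d[k]+Tu_d[k],\qquad x_i[k+1]=x_i[k]+Tu_i[k]+T\sigma_i[k].\tag{2}$$
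The error of follower $i$ is $e_i[k]=x_i[k]-x_d[k]$.

**Assumption 1.** The leader is normal, and the direct followers know its index.

**Assumption 2.** The leader's speed is at most $\bar v>0$, and $|\sigma_i[k]|\le\bar\sigma_i$. Follower $i$ knows $\bar v$ and $\bar\sigma_i$.

The agents share the time index $k\ge0$. At time $k$, each node sends a message along every outgoing path of at most $l$ hops. Normal nodes relay it unchanged, and it arrives within the same period.

A *strategy* is deterministic and causal. The content that a node originates at time $k$ is a function of its states up to time $k$ and the messages received before time $k$. A follower's input at time $k$ may also use the messages received at time $k$. In particular, the leader's input is not announced in advance.

An *execution* is a choice of the adversaries, their behavior, the initial states, the leader's inputs and the disturbances.

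**Problem 1** (Yuan and Ishii (2025)). Given $\bar\epsilon>0$, find a strategy such that every execution has a time $\bar k$ with
$$|e_i[k]|\le\bar\epsilon\quad\text{for all normal followers } i \text{ and all } k\ge\bar k.\tag{3}$$

Our algorithm spreads the leader's state $\xi[k]$ in two ways, where $\xi=x_d$ for (2). *Records* are verified before they are forwarded, so they may be slow. *Claims* are forwarded at once and are later audited against the records. A message contains:

- records $(t,z)$, each asserting that $z=\xi[t]$;
- a nonnegative integer, called the *count*;
- at most one claim $(a,\lambda,z)$, with integer *age* $a\ge0$ and integer *label* $\lambda\ge1$. When sent at time $k$, it asserts that $z=\xi[k-a]$.

An empty message has count $0$. At time $k$, the leader sends the record $(k,\xi[k])$ and the claim $(0,1,\xi[k])$. Its count is $1$ at time $0$ and $0$ afterwards. A claim $(a,\lambda,z)$ received on the path $P$ has the *tag* $(P,a,\lambda)$. Each follower $i$ fixes an order on $\mathcal P_i$.

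**Algorithm 1: Audited relay** (follower $i$ at time $k$).

1. *Exchange.* Send the content prepared at time $k-1$, which is empty if $k=0$, and receive the incoming messages. If no record was confirmed before time $k$, let $K_P[k]$ be the count received on $P\in\mathcal P_i$. Otherwise let $K_P[k]=0$.
2. *Confirm.* A direct follower confirms the record received on the edge from $d$. Any other follower confirms a record once the paths on which it has so far received that record have cover number greater than $f$.
3. *Audit.* Permanently bar the tag $(P,a,\lambda)$ if a claim $(a,\lambda,z)$ was adopted from $P$ at some time $k'<k$ and a record $(k'-a,z')$ with $z'\ne z$ has been confirmed.
4. *Adopt.* Consider the claims received at time $k$ whose tags $(P,a,\lambda)$ are not barred and satisfy $a\le k$ and $\lambda\le K_P[a]$. If there are any, adopt one of least age, breaking ties by the order on $\mathcal P_i$.
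5. *Prepare.* The next content consists of the newly confirmed records, the count $\sum_PK_P[k]$ and, if $(a,\lambda,z)$ was just adopted from $P$, the claim
$$\Big(a+1,\ \lambda+\sum_{P'<P}K_{P'}[a],\ z\Big).\tag{4}$$

A label identifies the route of a claim, and a count announces how many routes of a given age exist. Since counts cannot be revised, an adversary cannot keep inventing routes. No knowledge of the network size is needed.

### 2.3 Adversary Model

**Definition 1.** A set $\mathcal F\subseteq\mathcal W$ is *$f$-local* if $|\mathcal N_i^{l-}\cap\mathcal F|\le f$ for all $i\notin\mathcal F$.

**Assumption 3.** Each normal node knows $f$ and its incoming and outgoing paths of at most $l$ hops.

**Assumption 4.** The adversaries form a fixed $f$-local set $\mathcal A$. They are Byzantine: they may arbitrarily alter or erase the content of each message that they send or relay. They cannot alter its path.

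Missing, malformed or conflicting contents on a path are treated as empty. A path without adversaries is called *clean*, and it delivers its content intact. Let $N=|\mathcal W\setminus\mathcal A|$.

## 3 Graphs of Finite Depth

In this section, we define the two graph quantities that govern records and claims. Fix an $f$-local set $\mathcal F$. Let $\mathcal Q_i(\mathcal X)$ be the set of paths in $\mathcal P_i$ that start in $\mathcal X$ and contain only nodes of $\mathcal W\setminus\mathcal F$. Put
$$\mathcal L_1=\mathcal W_d\setminus\mathcal F,\qquad \mathcal L_{h+1}=\mathcal L_h\cup\{i\in\mathcal W\setminus\mathcal F:\ \tau(\mathcal Q_i(\mathcal L_h))>f\}.$$

**Definition 2.** The *depth* $h_i$ of $i\in\mathcal W\setminus\mathcal F$ is the least $h$ with $i\in\mathcal L_h$, or $\infty$ if there is none. Its *relay distance* is
$$\rho_i=\big\lceil \operatorname{dist}_{\mathcal G-\mathcal F}(d,i)/l\big\rceil .$$
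The depth of $\mathcal G$ is the maximum of $h_i$ over all $\mathcal F$ and $i$. In an execution, $h_i$ and $\rho_i$ refer to $\mathcal F=\mathcal A$.

For $l=1$, the sets $\mathcal L_h$ are the level sets used in analyses of the CPA; see, e.g., Bonomi et al. (2018).

Yuan and Ishii (2025) call $\mathcal G$ an *$(f+1)$-robust following graph with $l$ hops* if the following holds for each $f$-local $\mathcal F$. Every nonempty $\mathcal S\subseteq\mathcal W\setminus(\mathcal F\cup\mathcal W_d)$ has a node $i$ such that $\mathcal Q_i(\mathcal W\setminus\mathcal S)$ contains $f+1$ paths that pairwise share only $i$.

**Lemma 1.** *Every $(f+1)$-robust following graph with $l$ hops has finite depth. Whenever $h_i<\infty$, we have $\rho_i\le h_i\le N$ and $\rho_i\le\lceil N/l\rceil$, where $N=|\mathcal W\setminus\mathcal F|$.*

**Proof:** If $\mathcal S=\mathcal W\setminus(\mathcal F\cup\mathcal L_h)$ is nonempty, robustness gives a node of $\mathcal S$ with $f+1$ such paths from $\mathcal L_h$. No $f$ nodes cover them, so this node belongs to $\mathcal L_{h+1}$. Hence the sets exhaust $\mathcal W\setminus\mathcal F$.

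In any graph, the sets grow strictly until they stabilize, and all are empty if $\mathcal L_1$ is. This gives $h_i\le N$. By induction, each node of $\mathcal L_h$ is within $hl$ hops of $d$ in $\mathcal G-\mathcal F$, so $\rho_i\le h_i$. Finally, a shortest path there has at most $N$ hops. ∎

**Example 1.** Finite depth does not imply robustness. Let $f=2$ and $l=4$. Take direct followers $1,\dots,5$, ten inner nodes $p,q,r_1,\dots,r_8$, and five hubs. For each hub $t$, include the edges of the paths
$$(2,r_1,p,q,t),\quad(1,r_2,r_3,q,t),\quad(1,p,r_4,r_5,t),\quad(3,r_6,r_7,r_8,t),\quad(4,t),\quad(5,t),$$
and an edge from $t$ to every inner node.

The first three paths have cover number $2$, so all six have cover number $5$. If $\mathcal F$ is $2$-local and $t\notin\mathcal F$, those avoiding $\mathcal F$ have cover number at least $3$, so $h_t=2$. Each inner node outside $\mathcal F$ listens to at least three hubs outside $\mathcal F$. Thus the graph has depth at most $3$.

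Now let $\mathcal F=\{4,5\}$, and let $\mathcal S$ consist of the hubs and inner nodes. Three paths sharing only their endpoint must start at $1$, $2$ and $3$. Only the hubs are within four hops of both $2$ and $3$. The only path of at most four hops from $2$ to a hub contains both $p$ and $q$, and every path from $1$ to a hub contains one of them. So the graph is not a $3$-robust following graph with $4$ hops. This uses the failure of Menger's theorem for paths of bounded length (Lovász et al. (1978)).

**Example 2.** The relay distance can be much smaller than the depth. Let $f=l=1$, $\mathcal W=\{1,\dots,m\}$ and $\mathcal W_d=\{1,2,3\}$. Let each $i\ge4$ listen to $1$, $2$ and $i-1$. The smallest node of any admissible $\mathcal S$ has two in-neighbors outside $\mathcal S\cup\mathcal F$, so this is a $2$-robust following graph. We always have $\rho_i\le2$, whereas $h_m=m-2$ for $\mathcal F=\{1\}$.

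## 4 Optimal Leader-Follower Consensus in First-Order MASs

Each follower steers toward a target $y_i[k]$ with the bounded input
$$u_i[k]=\theta_i\operatorname{sat}\Big(\frac{y_i[k]-x_i[k]}{T\theta_i}\Big),\qquad \theta_i>\bar v+\bar\sigma_i.\tag{5}$$
Let $w_i=T(\bar v+\bar\sigma_i)$ and $\kappa_i=T\theta_i-w_i>0$. The point $x_i+Tu_i$ is the projection of $y_i$ onto $[x_i-T\theta_i,\,x_i+T\theta_i]$. Therefore
$$\min\{y_i[k]-x_d[k]-w_i,\ e_i[k]+\kappa_i\}\le e_i[k+1]\le\max\{y_i[k]-x_d[k]+w_i,\ e_i[k]-\kappa_i\}.\tag{6}$$

**Update Rule 1.** Each normal follower runs Algorithm 1 and applies $u_i=0$ until it confirms a record. From then on, let $(t,z)$ be its confirmed record with the largest $t$, and let $J_i[k]$ be the interval with center $z$ and radius $(k-t)T\bar v$. The follower applies (5), where $y_i[k]$ is the projection onto $J_i[k]$ of the value adopted at time $k$. If no claim is adopted, then $y_i[k]=z$.

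### 4.1 Convergence Analysis

The optimal error bound turns out to be
$$\epsilon_i^*=T(\rho_i\bar v+\bar\sigma_i).\tag{7}$$

**Theorem 1.** *Consider the MAS (2) with $l$-hop communication under Assumptions 1–4.*

*(a) For every strategy, even one that knows $\mathcal G$ and $\mathcal A$, and every normal follower $i$ with $\rho_i<\infty$, some execution with adversary set $\mathcal A$ has $|e_i[k]|\ge\epsilon_i^*$ for infinitely many $k$.*

*(b) Update Rule 1 solves Problem 1 for some $\bar\epsilon$ if and only if $\mathcal G$ has finite depth. In that case, in every execution, each normal follower satisfies $|e_i[k]|\le\epsilon_i^*$ for all sufficiently large $k$. Moreover,*
$$|e_i[k]|\le T\big((2h_i-1)\bar v+\bar\sigma_i\big)\quad\text{for all } k\ge h_i-1+|e_i[h_i-1]|/\kappa_i.\tag{8}$$

*Hence, on a graph of finite depth, Problem 1 is solvable if and only if $\bar\epsilon\ge\max_{\mathcal A}\max_{i\in\mathcal W\setminus\mathcal A}\epsilon_i^*$.*

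**Proof:** *(Necessity)* Throughout this part, the adversaries erase every message that they send or relay.

For (a), write $\rho=\rho_i$ and fix any history up to the states at a time $k_0$. Consider two continuations of $\rho$ steps, with $u_d=\pm\bar v$. All disturbances vanish except $\sigma_i[k_0+\rho-1]=\mp\bar\sigma_i$.

We show by induction on $k$ that each normal follower $j$ receives the same messages in both continuations at all times $k<k_0+\min\{\rho_j,\rho\}$. This is clear for $k\le k_0$. For larger $k$ we have $\rho_j\ge2$. A clean path in $\mathcal P_j$ then starts at a follower $j'$ with $\rho_{j'}\ge\rho_j-1$. By induction, $j'$ received the same messages up to time $k-1$, and its disturbances agree up to that time. So its states up to time $k$ agree, and so does the content it sends at time $k$.

Consequently, the inputs of $i$ agree up to time $k_0+\rho-1$. The two values of $e_i[k_0+\rho]$ thus differ by $2\epsilon_i^*$, and one has magnitude at least $\epsilon_i^*$. Keeping that continuation and repeating the construction proves (a).

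Next, suppose that some normal follower has infinite depth, and let $\mathcal L=\bigcup_h\mathcal L_h$. Assume that such a follower confirms a record, and let $i$ be one that does so earliest. Every path that delivered the record is clean and starts in $\mathcal L\cup\{d\}$. It therefore has a final segment in $\mathcal Q_i(\mathcal L)$: take the part after $d$ if it contains $d$, and the whole path otherwise. Since $\tau(\mathcal Q_i(\mathcal L))\le f$, node $i$ cannot confirm the record. Hence followers of infinite depth keep $u_i=0$, while the leader can move arbitrarily far away.

*(Sufficiency)* Let $\mathcal G$ have finite depth, and fix an execution. We treat the records, the claims and the errors in turn.

**Step 1.** We show that a normal follower $i$ confirms only true records, and that it confirms $(t,\xi[t])$ at a time $k$ with
$$t+\rho_i-1\le k\le t+h_i-1.\tag{9}$$

The paths in $\mathcal P_i$ that are not clean are covered by $\mathcal A\cap\mathcal N_i^{l-}$, which has at most $f$ nodes. So a record $(t,z)$ confirmed at time $k$ has arrived on a clean path. If that path starts at $d$, then $z=\xi[t]$, $k\ge t$ and $\rho_i=1$. Otherwise it starts at a normal follower $j$ that confirmed the record by time $k-1$. Induction on $k$ then gives $z=\xi[t]$ and $k\ge t+\rho_j\ge t+\rho_i-1$.

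For the upper bound, the nodes of $\mathcal L_1$ confirm $(t,\xi[t])$ at time $t$. If the nodes of $\mathcal L_h$ confirm it by time $t+h-1$, then it arrives on all paths of $\mathcal Q_i(\mathcal L_h)$ by time $t+h$. So every $i\in\mathcal L_{h+1}$ confirms it by then.

**Step 2.** We show that, at all sufficiently large times, $i$ adopts a true claim of age at most $\rho_i-1$.

Node $i$ ignores the counts received after its first confirmation. Hence only finitely many tags ever pass the test $\lambda\le K_P[a]$. On the other hand, by the lower bound in (9), $K_P[a]$ equals the count received on $P$ at time $a$ for every $a\le\rho_i-1$.

Call a tag *spoiled* at $i$ if, at any time in the execution, $i$ adopts a false claim with this tag. By Step 1, every spoiled tag is eventually barred, and no other tag is ever barred. So there is a time $k_1$ from which all normal followers adopt only claims with unspoiled tags. These claims are true.

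We prove by induction on $\rho_i$ that $i$ adopts a claim of age at most $\rho_i-1$ at each time $k\ge k_1+\rho_i-1$. If $\rho_i=1$, a clean path $P$ from $d$ delivers a true claim with tag $(P,0,1)$ at every time, and $K_P[0]=1$. This claim is always eligible for adoption.

Let $\rho_i\ge2$. A shortest path from $d$ in $\mathcal G-\mathcal A$ provides a clean $P\in\mathcal P_i$ whose source $j$ has $\rho_j=\rho_i-1$. At time $k-1$, node $j$ adopts a claim with an unspoiled tag and age $a\le\rho_i-2$. At time $k$, it sends the claim $(a+1,\lambda',z)$ given by (4). The label $\lambda'$ is at most the count that $j$ sent at time $a+1$, and this count equals $K_P[a+1]$.

The map (4) from tags at $j$ to pairs $(a+1,\lambda')$ is injective and does not change with time. Thus every claim that $j$ ever sends with this pair comes from the same unspoiled tag, and is true. Since $P$ is clean, the tag $(P,a+1,\lambda')$ is never barred at $i$. The claim is therefore eligible, and $i$ adopts one of age at most $a+1\le\rho_i-1$.

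**Step 3.** By (6),
$$|e_i[k+1]|\le\max\{|y_i[k]-x_d[k]|+w_i,\ |e_i[k]|-\kappa_i\}.\tag{10}$$
For $k\ge h_i-1$, Step 1 shows that $J_i[k]$ contains $x_d[k]$ and has radius at most $(h_i-1)T\bar v$. Hence $|y_i[k]-x_d[k]|\le2(h_i-1)T\bar v$, and iterating (10) gives (8).

For large $k$, Step 2 shows that the adopted value is within $(\rho_i-1)T\bar v$ of $x_d[k]$. Projection onto $J_i[k]$ does not increase this distance. So (10) gives $|e_i[k+1]|\le\max\{\epsilon_i^*,\,|e_i[k]|-\kappa_i\}$, and $|e_i[k]|\le\epsilon_i^*$ from some finite time on. ∎

**Remark 1.** Yuan and Ishii (2025) require $\theta_i>\bar v+\bar\sigma_i$ and $T(\bar v+\bar\sigma_i+\theta_i)\le(2-2\alpha_iT)\epsilon$, where $\alpha_i>0$ is a gain. These conditions imply
$$2w_i+\kappa_i<2\epsilon.\tag{11}$$
Therefore $\epsilon_i^*\le\rho_iw_i<\lceil N/l\rceil\epsilon$, so (7) is always smaller than (1).

**Remark 2.** The time needed to reach $\epsilon_i^*$ must in general depend on the attack. In Example 2, take any strategy that does not know $\mathcal A$, and two disturbance-free executions that agree up to a time $k_0$. In the first, $\mathcal A=\{1\}$ and $u_d=\bar v$ from then on. In the second, $\mathcal A=\{2\}$ and $u_d=-\bar v$. Each adversary sends what it sends as a normal node in the other execution.

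By induction on $j\ge3$, node $j$ receives the same messages in both up to time $k_0+j-3$. So $|e_m[k_0+m-2]|\ge(m-2)T\bar v$ in one of them, however large $k_0$ is. The bound (8) limits such excursions.

### 4.2 Properties of Memoryless Rules

We now restrict agents to the information used by Yuan and Ishii (2025). Messages contain only the sender's current state, and nothing is stored. For $\mathcal C\subseteq\mathcal V\setminus\{i\}$, let $M_i^{\mathcal C}[k]$ be the maximum of $x_i[k]$ and the values received at time $k$ on paths avoiding $\mathcal C$. Put
$$M_i[k]=\min_{|\mathcal C|\le f}M_i^{\mathcal C}[k].$$

**Update Rule 2.** Fix $0<\eta\le\min_i\kappa_i$. Normal direct followers apply (5) with $y_i[k]=x_d[k]$. The other normal followers apply (5) with $y_i[k]=M_i[k]-w_i-\eta$.

Subtracting a constant from a maximum is the idea of the fault-free dynamic max-consensus protocol of Deplano et al. (2020). Here it is combined with message covers, disturbances and input bounds.

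**Theorem 2.** *Consider the MAS (2) under Assumptions 1–4 and Update Rule 2, on a graph of finite depth. Let $w=\max w_i$ and $E_0=\max|e_i[0]|$, both over the normal followers. Then each normal follower satisfies*
$$|e_i[k]|\le(2h_i-1)w+(h_i-1)\eta\quad\text{for all } k\ge E_0/\eta+h_i-1.\tag{12}$$

**Proof:** The choice $\mathcal C=\mathcal A\cap\mathcal N_i^{l-}$ gives $M_i\le\max_{j\notin\mathcal A}x_j$. If $h_i=h\ge2$, then each $\mathcal C$ with $|\mathcal C|\le f$ misses a clean path from $\mathcal L_{h-1}$. Hence $M_i\ge\min_{j\in\mathcal L_{h-1}}x_j$.

For all integers $k$, define
$$b[k]=\max\{w,\ E_0-k\eta\},\qquad \ell_h[k]=-b[k-h+1]-(h-1)(2w+\eta).$$
Then $b[k+1]\ge b[k]-\eta$ and $\ell_h[k+1]\le\ell_h[k]+\eta$. Also, $\ell_h[k]$ is nonincreasing in $h$. We prove by induction on $k$ that
$$\ell_{h_i}[k]\le e_i[k]\le b[k]$$
for all normal followers. This holds at $k=0$.

For a direct follower, (6) gives
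$$\min\{-w,\ \ell_1[k]+\eta\}\le e_i[k+1]\le\max\{w,\ b[k]-\eta\},$$
which suffices. For a follower of depth $h\ge2$, we have $\ell_{h-1}[k]\le M_i[k]-x_d[k]\le b[k]$. So (6) gives
$$\min\{\ell_{h-1}[k]-2w-\eta,\ \ell_h[k]+\eta\}\le e_i[k+1]\le b[k]-\eta.$$
Since $\ell_{h-1}[k]-2w-\eta=\ell_h[k+1]$, the induction is complete. Finally, $b[k]=w$ for $k\ge E_0/\eta$, which yields (12). ∎

By (11) and Lemma 1, the bound (12) is less than $(2N-1)\epsilon$, and hence less than (1).

Update Rule 2 treats large and small values differently, and its bound grows by about $2w$ per level. The next theorem explains both features. Let $l=1$, and let $\bar\sigma_i=\bar\sigma>0$ for all $i$, so that $w=T(\bar v+\bar\sigma)$.

A *static rule* sets $Tu_i=g_0(x_d-x_i)$ at the direct followers. At any other follower, with in-neighbors $j_1,\dots,j_m$, it sets
$$Tu_i=g_m(x_{j_1}-x_i,\dots,x_{j_m}-x_i).$$
Each $g_m$ is invariant under permutations of its arguments, and the same functions are used on every graph.

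Let $B(D)$ be the worst-case uniform ultimate bound of the rule at depth $D$. Precisely, it is the infimum of all $\bar\epsilon$ for which (3) holds, with $\mathcal A=\emptyset$, on every $(f+1)$-robust following graph of depth at most $D$, with $\bar k$ depending only on the graph and the initial state.

**Theorem 3.** *Let $l=1$ and $\bar\sigma>0$, and fix $f\ge0$ and a static rule.*

*(a) If all its functions are odd and continuous at the origin, then there is $c>0$ with $B(D)\ge c\,2^{D-2}$ for all $D\ge2$.*

*(b) If all its functions are continuous, then there is a constant $C$ with $B(D)\ge2Dw-C$ for all $D$.*

**Proof:** In the graphs below, the followers form ordered groups, the first of which is $\mathcal W_d$. Every other node has at least $2f+1$ in-neighbors in one earlier group, its *parent*. If the node lies outside an $f$-local set, then so do at least $f+1$ of these in-neighbors. Considering an earliest node of $\mathcal S$ shows that the graph is an $(f+1)$-robust following graph. Likewise, the depth increases by at most one from parent to child.

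(a) Choose $c>0$ with $|g_{2f+1}(c,\dots,c)|\le T\bar\sigma$. Take groups $G_1,\dots,G_D$ of $2f+1$ nodes each. For $1<h<D$, the nodes of $G_h$ listen to $G_{h-1}\cup G_D$. The nodes of $G_D$ listen to $G_{D-1}$.

Place $G_D$ at $0$, and $G_h$ at $2^{D-1-h}c$ for $h<D$. Keep the leader at rest at the position of $G_1$. For $h<D$, the multiset of differences seen in $G_h$ is invariant under negation, so the input there is zero. The input in $G_D$ can be cancelled by the disturbance. Hence the error $c\,2^{D-2}$ persists.

(b) Since $B$ is nondecreasing, we may assume that it is always finite. A *block* is a group of $4f+2$ nodes with a common state and disturbance, divided into two equal halves. We start with a block of direct followers and repeatedly *attach* a new block to a pair $(U,U')$ of existing blocks, possibly equal. The new nodes listen to the first half of $U$, their parent, and to the second half of $U'$. A *chain* is formed by attaching each block to two copies of its predecessor.

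Suppose that, after a translation, $U$ and $U'$ are at $0$ and $b\ge0$ in either order, and the new block is at $x$. Its input then satisfies $Tu=F_b(x)$ for a continuous function $F_b$. We speak of *ascent* when $u_d=\bar v$ and of *descent* when $u_d=-\bar v$. Under a suitable disturbance, a block keeps pace with an ascending leader if $Tu\in[w-2T\bar\sigma,\,w]$. The reflected statement holds in descent.

Suppose that $U$ and $U'$ can keep pace in ascent at mutual distance $b$. Then $F_b\ge w$ somewhere on each half-line $(-\infty,x_0]$. Otherwise, start the new block at $x_0$ with $\sigma=-\bar\sigma$. In the moving frame, $x[k+1]=x[k]+F_b(x[k])-w$ decreases, and by continuity it has no finite limit. This contradicts the finiteness of $B$.

Likewise, if the distance $b$ can be kept in descent, then $F_b\le-w$ somewhere on each half-line $[x_0,\infty)$. When both hold, the intermediate value theorem gives
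$$y_+<y_-\quad\text{with}\quad F_b(y_+)=w,\quad F_b(y_-)=-w.\tag{13}$$
The same argument for $x\mapsto g_0(-x)$ gives errors $e^\pm$ at which the direct block has $Tu=\pm w$. So this block can keep pace in both motions, and (13) holds for $b=0$.

*Case 1: $F_0(x)=w$ for some $x\ge0$, or $F_0(x)=-w$ for some $x\le0$.* By reflection, assume the former. Take a chain of $D$ blocks, beginning with the direct block, and give the $h$-th block the error $e^++(h-1)x$. In ascent with all disturbances equal to $-\bar\sigma$, these errors are constant.

At an arbitrary time $k_0$, switch to descent and set all disturbances to $\bar\sigma$. A common disturbance does not change the differences between followers. By induction on $s$, every block $h\ge s+1$ therefore still applies $Tu=w$ at time $k_0+s$. The error of the last block thus grows by $2w$ in each of $D$ steps. Hence $B(D)\ge2Dw-|e^+|$.

*Case 2: neither holds.* The largest solution of $F_0(x)=w$ is then negative. To its right we have $F_0<w$, because $F_0=-w$ at a positive point. So $F_0(-s)\in[w-2T\bar\sigma,\,w]$ for all $s$ in a nondegenerate interval of positive numbers. In ascent, a block in a chain can trail its predecessor by any such $s$. Finite sums of these numbers cover a half-line, and the same holds in descent.

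We can thus fix $b\ge4w$ and $m\ge1$ with the following property. In either motion, if a block $U$ keeps pace, then a chain of at most $m$ further blocks keeps pace and ends in a block $U'$ trailing $U$ by exactly $b$. So (13) holds for this $b$.

A block attached to $(U,U')$ can keep pace while trailing $U$ by $b-y_+$ in ascent, and by $y_-$ in descent. These amounts sum to more than $4w$, so one of them exceeds $2w$. Choose that motion. For $D>m$, perform the construction $D-m$ times, starting from the direct block and taking the newest block as the next $U$. The graph has depth at most $D$, and its last block has a constant error of magnitude at least $2(D-m)w-\max\{|e^+|,|e^-|\}$. ∎

With common gains and unit weights, the one-hop rule of Yuan and Ishii (2025) falls under (a). No sharper analysis of that rule can therefore give a polynomial bound. With common gains, Update Rule 2 falls under (b), and its slope $2w+\eta$ approaches the optimal value as $\eta\to0$.

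## 5 Optimal Leader-Follower Consensus in Second-Order MASs

We next consider double integrators, with formation offsets absorbed into the positions:
$$x_i[k+1]=x_i[k]+Tv_i[k],\qquad v_i[k+1]=v_i[k]+Tu_i[k]+T\sigma_i[k].\tag{14}$$
The leader obeys (14) without disturbance, with $|v_d|\le\bar v$ and $|u_d|\le\bar u$ for a known $\bar u>0$. The case of a speed bound alone is $\bar u=2\bar v/T$. The followers' inputs are unconstrained.

Let $\xi=(x_d,v_d)$, and define
$$\mu_s(v)=\tfrac12\big(\max\{-\bar v,\ v-sT\bar u\}+\min\{\bar v,\ v+sT\bar u\}\big).$$
A claim of age $a$ with value $(p,v)$ yields the *prediction* $p+Tv+T\sum_{s=1}^{a+1}\mu_s(v)$.

**Update Rule 3.** Each normal follower runs Algorithm 1 and applies $u_i=0$ until it confirms a record. From then on, let $t$ be the largest confirmed time. Let $J_i[k]$ be centered at the position in that record, with radius $(k+2-t)T\bar v$. Let $y_i[k]$ be the projection onto $J_i[k]$ of the prediction from the adopted claim, or the center if there is no such claim. Apply
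$$u_i[k]=\big(y_i[k]-x_i[k]-2Tv_i[k]\big)/T^2.$$

### 5.1 Convergence Analysis

The optimal error bound is now
$$\epsilon_i^*=T\sum_{s=1}^{\rho_i}\min\{\bar v,\ sT\bar u\}+T^2\bar\sigma_i.\tag{15}$$

**Theorem 4.** *Consider the MAS (14) under Assumptions 1–4, with $\epsilon_i^*$ given by (15). Then statement (a) of Theorem 1 holds. If $\mathcal G$ has finite depth, then in every execution of Update Rule 3, each normal follower satisfies $|e_i[k]|\le\epsilon_i^*$ for all sufficiently large $k$.*

**Proof:** *(Necessity)* Let the adversaries erase all messages, and write $\rho=\rho_i$. Extend any history so that the leader is at rest at a time $k_0$. Consider two continuations with $v_d[k_0+s]=\pm\min\{\bar v,\,sT\bar u\}$ for $s\ge1$. All disturbances vanish except $\sigma_i[k_0+\rho-1]=\mp\bar\sigma_i$.

The induction in the proof of Theorem 1(a) applies unchanged, so the inputs of $i$ agree up to time $k_0+\rho-1$. The two values of $e_i[k_0+\rho+1]$ therefore differ by $2\epsilon_i^*$. Keep a continuation with error magnitude at least $\epsilon_i^*$, and repeat.

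*(Sufficiency)* Steps 1 and 2 in the proof of Theorem 1 do not involve the dynamics. So, for large $k$, node $i$ adopts $(p,v)=\xi[k-a]$ with $a+1\le\rho_i$. We have
$$x_d[k+2]=p+Tv+T\sum_{s=1}^{a+1}v_d[k-a+s].$$
Each $v_d[k-a+s]$ lies in $[-\bar v,\bar v]\cap[v-sT\bar u,\,v+sT\bar u]$. This interval has center $\mu_s(v)$ and radius at most $\min\{\bar v,\,sT\bar u\}$.

The prediction is thus within $\epsilon_i^*-T^2\bar\sigma_i$ of $x_d[k+2]$. So is $y_i[k]$, because $x_d[k+2]\in J_i[k]$. Finally, (14) gives $x_i[k+2]=y_i[k]+T^2\sigma_i[k]$. ∎

**Remark 3.** For a fixed graph and fixed $\bar u$, the bound (15) is of order $T^2$. Yuan and Ishii (2025) state the bound (1) for second-order agents as well. By Theorem 4, it cannot hold when $\epsilon$ is so small that (1) falls below (15).

### 5.2 Analysis on General Graphs and Discussions on Related Works

Finite depth is needed only to deliver the records. If the topology is known, it can be replaced by a condition that is necessary for every strategy.

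A *pair cut* is a pair of $f$-local sets $\mathcal F_1,\mathcal F_2$ such that some follower outside $\mathcal F_1\cup\mathcal F_2$ is unreachable from $d$ in $\mathcal G-(\mathcal F_1\cup\mathcal F_2)$. This notion and the broadcast arguments below come from Pelc and Peleg (2005) and Pagourtzis et al. (2014). Our addition is the exact error threshold.

**Proposition 1.** *Under Assumptions 1–4, allow the strategy to depend on $\mathcal G$ but not on $\mathcal A$. For either (2) or (14), Problem 1 is solvable if and only if $\mathcal G$ has no pair cut and $\bar\epsilon\ge\max_{\mathcal A}\max_{i\in\mathcal W\setminus\mathcal A}\epsilon_i^*$, with $\epsilon_i^*$ from (7) or (15), respectively.*

**Proof:** *(Necessity)* Given a pair cut, let $\mathcal S$ be the set of followers outside it that are unreachable. Consider two disturbance-free executions with equal initial follower states and adversary sets $\mathcal F_1$ and $\mathcal F_2$. The leader has velocity $\bar v$ in the first and $-\bar v$ in the second.

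Nodes in both sets erase all messages. A node in only one set, when adversarial, transmits what it transmits in the other execution. All in-neighbors of $\mathcal S$ lie in $\mathcal S\cup\mathcal F_1\cup\mathcal F_2$. By induction over successive transmissions, the nodes of $\mathcal S$ behave identically in both executions. So the errors cannot be bounded in both.

If there is no pair cut, then all $\rho_i$ are finite. The inequality is then necessary by Theorems 1 and 4.

*(Sufficiency)* We change only the handling of records. Send each record of the leader along all paths from $d$, one hop per period, writing the traversed path into the content. A node accepts a report only over the edge from the last node written in it. A clean path then delivers $\xi[t]$ as its only value for time $t$.

At time $t+n$, node $i$ confirms $(t,z)$ if there is an $f$-local $\mathcal F\not\ni i$ such that all paths from $d$ to $i$ avoiding $\mathcal F$ delivered $z$. The true record passes this test with $\mathcal F=\mathcal A$. For any such $\mathcal F$, some path avoids $\mathcal F\cup\mathcal A$, so no false record passes.

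Thus exactly the true records are confirmed, and the lower bound in (9) holds. These are the only properties of records used in Step 2 and in deriving the ultimate bounds of Theorems 1 and 4. ∎

The record layer of Algorithm 1 is a multi-hop version of the CPA, which Usevitch and Panagou (2019) also used for tracking. Following the records alone gives a bound with $h_i$ in place of $\rho_i$, and Example 2 shows that their ratio is unbounded.

The claim layer closes this gap. It resembles path-vector routing. It also shares with dispute control (Beerliová-Trubíniová and Hirt (2006)) the principle that each detected lie uses up one of finitely many opportunities. In our setting, a normal node may forward a lie in good faith, so routes are barred rather than neighbors. The counts keep the number of routes finite with only local knowledge.

## 6 Numerical Examples

We evaluate the proved bounds with the first-order parameters of Yuan and Ishii (2025): $T=0.01$, $\bar v=4.5$, $\bar\sigma_i=1$, $\theta_i=6$, $\alpha_i=1$ and $\epsilon=0.1$. We take $f=l=1$ and $\eta=0.005$. Both networks have $60$ followers.

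| Network | Bound (1) | Update Rule 2 | Update Rule 1 (optimal) |
|---|---|---|---|
| Proof of Theorem 3(a), $D=20$, $\mathcal A=\emptyset$ | $>10^{80}$ | $2.24$ | $0.91$ |
| Example 2, $m=60$, $\mathcal A=\{1\}$ | $>10^{79}$ | $6.61$ | $0.10$ |

In the first network, the earlier rule with unit weights gives
$$|u_i|\le(\alpha_i+2\theta_i/\epsilon)\,c=121c$$
in the last group. So $c=1/121$ is admissible in Theorem 3(a). Under that rule, an error of $2^{18}/121>2166$ can therefore persist without any attack.

## 7 Conclusion

We have determined the optimal ultimate error of deterministic dynamic leader-follower consensus with a secure leader and a fixed $f$-local Byzantine set. Whenever bounded tracking is possible, the optimum equals the one obtained by identifying and removing the adversaries. On graphs of finite depth, which include all robust following graphs, it is attained with local knowledge and auxiliary messages. For first-order agents that exchange only states, a memoryless rule already reduces the factorial bound to a linear one. It remains open whether the exact optimum can be reached from corrupted initial memory, or with state-only messages and memory.
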